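# Prespecified Convergence Rates of Stochastic Approximation Algorithms with Positive Operators of Unbounded Average Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic convergence theorems for the algorithm $x_{n+1}=x_n-a_n(A_nx_n-b)+a_ne_n$ assume that $A_n$ tends to $A$ on average and that the averages of $\|A_n\|$ stay bounded. For positive semidefinite matrices, the second assumption follows from the first. We determine what happens without it in an infinite-dimensional Hilbert space, for positive self-adjoint $A_n$, invertible $A$, and nonincreasing step sizes. Suppose that $(A_n-A)/\epsilon_n$ and $e_n/\delta_n$ satisfy the Kushner–Clark condition and that the averages of $\|A_n\|$ are $O(M_n)$, where $3\le M_n=O(1+\epsilon_n/a_n)$. For $b\ne0$, and under regularity conditions on the scalar sequences, an error $o(\rho_n)$ is guaranteed if and only if $\epsilon_n\log M_n+\delta_n\sqrt{M_n}=O(\rho_n)$. We also treat operators that converge on average at no specified rate. With exact measurements, convergence is then guaranteed if and only if $\sum a_n/\log^2n=\infty$, which excludes $a_n=1/n$. With $e_n=0$ and $b\neq0$, the possible limits form exactly the half-space $\langle b,z-A^{-1}b\rangle\ge0$.**

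***Index Terms*—Convergence rate, individual sequences, operator noise, positive operators, stochastic approximation, triangular truncation.**

## I. Introduction

Let $\mathcal H$ be a real Hilbert space, and let $A$ be a bounded, self-adjoint, positive, invertible operator on it. We study the algorithm

$$x_{n+1}=x_n-a_n(A_nx_n-b)+a_ne_n \tag{1}$$

for finding $x^*=A^{-1}b$. Here $A_n$ is an estimate of $A$, and $e_n$ collects the additive noise, including any error in measuring $b$. Both are treated as individual sequences.

Chong, Wang, and Kulkarni [1] asked which additive noise sequences give $x_n-x^*=o(\rho_n)$ for a prescribed rate $\rho_n$. Following Walk and Zsidó [11], they make two assumptions on the operators: B1) says that $A_n-A$ averages to zero in norm, and B2) says that the averages of $\|A_n\|$ are bounded. Related results appear in [2], [10], and [12]. In least-squares problems the $A_n$ are positive. In $\mathbb R^d$, B2) is then redundant, because the norm of a positive matrix is at most its trace. Kouritzin [3] and Kouritzin and Sadeghi [4] accordingly obtain convergence and rates for such matrices from averaging hypotheses alone.

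We ask what positivity achieves in the Hilbert space setting of [1], where the trace is unavailable. If B2) is weakened or dropped, how fast must the *operator* noise average out for a prescribed rate to hold?

Theorem 1 bounds the error for each individual sequence of positive operators. If the norms have average size $M$, the operator noise is amplified by at most $\log M$ and the additive noise by at most $\sqrt M$. Direct summation by parts would charge a factor $M$ to each. Our main result (Theorem 2) shows that, in infinite dimensions and for regular rate sequences, both factors are exact in the worst case.

Section IV gives the step size condition and the half-space of limits stated in the abstract. Each shows that the convergence theorem of [3] fails in Hilbert space. It also shows that in $\mathbb R^d$ the worst amplification of operator noise is of order $\log d$, for rates slower than the step size.

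Our tools come from the theory of the Gauss–Seidel and Kaczmarz methods. Triangular truncation of a matrix can increase its norm by a logarithmic factor [7]. Oswald [8] used this to bound the contraction of one sweep, and gave examples in which the logarithm occurs. Oswald and Zhou [9] replaced the number of equations by the rank, and Yu and Diakonikolas [13] recently sharpened the bounds. Those results concern a fixed linear system. We need an estimate in terms of the sum of the norms, and examples with a prescribed sum and an explicit effect on the iterate. That rapid noncommuting oscillations can change an averaged equation is also known [5]. The issue here is how far positivity limits this effect.

## II. Background: An Error Bound

Throughout, the step sizes satisfy the following.

A1) $1\ge a_1\ge a_2\ge\cdots>0$, $a_n\to0$, and $\sum a_n=\infty$.

Put $t_n=\sum_{k<n}a_k$. A *block* is a finite set of consecutive indices, and its *length* is the sum of its step sizes. To *cut at level* $\theta$ is to form successive shortest nonempty blocks of length at least $\theta$. The *window* $J_n$ is the longest block that starts at $n$ and has length at most one. We write $\lambda>0$ for the minimum of the spectrum of $A$.

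### A. Noise Conditions

For a sequence $\{z_n\}$ of vectors or operators, let

$$D_n(z)=\max_{p\in J_n}\Big\|\sum_{k=n}^pa_kz_k\Big\|.$$

*Definition 1:* The sequence $\{z_n\}$ is *small* if $D_n(z)\to0$.

This is the condition of Kushner and Clark [6]; four equivalent forms are listed in [1]. For $a_n=1/n$ it says that the arithmetic means tend to zero. Put

$$\Delta_n=D_n(\{A_k-A\}),\qquad W_n=3+\sum_{k\in J_n}a_k\|A_k\|.$$

We consider three conditions on the operators.

B0) Each $A_n$ is bounded, self-adjoint, and positive semidefinite.

B1) $\Delta_n\to0$.

B2) $\{W_n\}$ is bounded.

Condition B2) is equivalent to its weighted-average form in [1], whose weights decay exponentially in $t_n-t_k$. We never assume it.

*Definition 2:* A positive sequence $\{r_n\}$ is *tame* if $r_p/r_n$ is bounded above and away from zero, uniformly over $n$ and $p\in J_n$.

If $\{r_n\}$ is tame and nonincreasing, summation by parts in each direction gives

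$$\{z_n/r_n\}\text{ is small}\iff D_n(z)=o(r_n). \tag{2}$$

Our assumption on the rate combines G2) and B3) of [1].

G) $\rho_n>0$ decreases to zero, and $(\rho_n-\rho_{n+1})/(a_n\rho_n)\to c<\lambda$.

It implies $\rho_n/\rho_p=\exp((c+o(1))(t_p-t_n))$ for $p\ge n\to\infty$, so $\{\rho_n\}$ is tame. Below, $C$ and $K$ denote positive constants that depend only on $\lambda$, $\|A\|$, $\|b\|$, and $c$. The notation $u\asymp v$ means $u/C\le v\le Cu$.

### B. Error Bound

*Theorem 1:* Suppose A1), B0), and G) hold. Then, in any dimension,

$$\limsup_{n\to\infty}\frac{\|x_n-x^*\|}{\rho_n}\le K\limsup_{n\to\infty}\frac{\Delta_n\log W_n+D_n(e)\sqrt{W_n}}{\rho_n}.$$

We first examine a single block. Consider

$$y_{k+1}=y_k-B_ky_k+g_k,\qquad 1\le k\le N,$$

where $B_k=V_k^*V_k$ and each $V_k$ maps $\mathcal H$ into a Hilbert space $\mathcal K$. Put $S=\sum B_k$, $\tau=\sum\|B_k\|$, and $u_k=\sum_{j<k}g_j$. In $\mathcal K^N$, define

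$$Vy=(V_ky)_k,\qquad \xi=(V_ky_k)_k,\qquad q=(V_ku_k)_k.$$

Let $L$ be the strictly lower triangular part of the operator matrix $VV^*=(V_kV_j^*)$. Since $y_k=y_1+u_k-\sum_{j<k}V_j^*\xi_j$, we have the usual Gauss–Seidel identities

$$(I+L)\xi=Vy_1+q,\qquad y_{N+1}=y_1+u_{N+1}-V^*\xi. \tag{3}$$

*Lemma 1:* Suppose $\|S\|\le s$, where $0<s\le1$. Then the following hold.

1) $\|(I+L)^{-1}\|\le2$ and $\|L\|\le Cs\log(3+\tau/s)$. Also, $\tau/s\le N$.

2) $\|y_{N+1}-(I-S)y_1-u_{N+1}\|\le2s\|L\|\,\|y_1\|+2\sqrt s\,\|q\|$.

3) $\|y_k-y_1-u_k\|\le2s\|y_1\|+2\sqrt s\,\|q\|$ for all $k$.

4) If every $g_k=0$, then $\|y_k\|$ is nonincreasing and $\|\xi\|^2\le\|y_1\|^2-\|y_{N+1}\|^2\le2\|\xi\|^2$.

*Proof:* We have $V^*V=S$, so $\|V\|\le\sqrt s$ and $\|B_k\|\le s$. In particular, $\tau\le Ns$. The operator $L$ is nilpotent, and

$$L+L^*=VV^*-\operatorname{diag}(V_kV_k^*)\ge-I.$$

Thus $\langle(I+L)v,v\rangle\ge\|v\|^2/2$, which bounds the inverse.

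Divide the indices into successive maximal groups on which $\sum\|B_k\|\le s$. Two adjacent groups have total greater than $s$, so the number of groups is $m\le2\tau/s+1$. The part of $L$ inside the groups is block diagonal, and each diagonal block has norm at most $(\sum_{j,k}\|B_j\|\|B_k\|)^{1/2}\le s$, the sum being over the group.

Repeatedly halving the list of groups writes the rest of $L$ as a sum of $\lceil\log_2m\rceil$ operators. Each consists of rectangular submatrices of $VV^*$ with disjoint rows and disjoint columns, and so has norm at most $s$. This proves 1).

For 2), substitute

$$\xi=Vy_1-L(I+L)^{-1}Vy_1+(I+L)^{-1}q$$

into (3). The left side of 3) is at most $\sqrt s\,\|\xi\|$, so 3) follows from (3) and 1). For 4), sum the identity $\|y_k\|^2-\|y_{k+1}\|^2=2\|\xi_k\|^2-\|V_k^*\xi_k\|^2$. ■

*Proof of Theorem 1:* Let $R_n=\Delta_n\log W_n+D_n(e)\sqrt{W_n}$. We may assume $R_n=O(\rho_n)$. Take $n$ large and $p$ with $1/2\le t_p-t_n\le1$. Put

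$$\mu=(\lambda+c)/2,\qquad\theta=2\Delta_n/(\lambda-\mu).$$

Cut $[n,p)$ at level $\theta$, allowing the last block to be incomplete. For the $j$th block, let $h_j$ be the larger of its length and $\theta$, and let $S_j=\sum a_kA_k$ and $\tau_j=\sum a_k\|A_k\|$. Then $1/2\le\sum h_j\le2$, and $\max h_j\to0$ as $n\to\infty$.

The sum of $a_k(A_k-A)$ over a block has norm at most $2\Delta_n$. Hence $\|S_j\|\le s_j:=2\|A\|h_j$. Moreover, $S_j\ge\mu h_jI$ for every complete block.

Apply Lemma 1 with $B_k=a_kA_k$ and $g_k=a_k(b+e_k)$. A block with one step has $L=0$. Any other block has $h_j\le2\theta$, since the steps are nonincreasing. In all cases, the steps preceding a given index within its block add up to at most $\theta$. Therefore

$$\|L\|\le C\theta\log(3+\tau_j/h_j),\qquad\|q\|\le\theta\sqrt{s_j}\,\|b\|+2\sqrt{\tau_j}\,D_n(e). \tag{4}$$

Let $X_j$ be the iterate at the start of block $j$, and put $\beta_j=\theta h_j\log(3+\tau_j/h_j)$. Lemma 1-2) gives

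$$X_{j+1}=(I-S_j)X_j+\sum_{k\text{ in block }j}a_k(b+e_k)+r_j,$$

$$\|r_j\|\le C\beta_j(1+\|X_j\|)+C\sqrt{h_j\tau_j}\,D_n(e).$$

By the Jensen and Cauchy–Schwarz inequalities,

$$\sum\beta_j\le C\Delta_n\log W_n\to0,\qquad\sum\sqrt{h_j\tau_j}\le\sqrt{2W_n}.$$

Let $w_j$ be the sum of $a_k(e_k-(A_k-A)x^*)$ over the blocks preceding block $j$, so that $\|w_j\|\le CR_n$. The vector $Z_j=X_j-x^*-w_j$ satisfies $Z_{j+1}=(I-S_j)Z_j-S_jw_j+r_j$. Thus

$$\|Z_{j+1}\|\le(\|I-S_j\|+C\beta_j)\|Z_j\|+C\big(h_jR_n+\beta_j+\sqrt{h_j\tau_j}\,D_n(e)\big).$$

Here $\|I-S_j\|\le1-\mu h_j$ for complete blocks, and $\|I-S_j\|\le1$ for the last block. Iterating,

$$\|x_p-x^*\|\le\exp(-\mu(t_p-t_n)+o(1))\|x_n-x^*\|+CR_n.$$

With $Y_n=\|x_n-x^*\|/\rho_n$, assumption G) now gives

$$Y_p\le\exp(-(\mu-c)/2+o(1))Y_n+CR_n/\rho_n.$$

Every large $p$ admits such an $n<p$, and $n\to\infty$ with $p$. Induction shows that $\{Y_p\}$ is bounded. Taking upper limits completes the proof. ■

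## III. Convergence Rates

We now prescribe a rate $\epsilon_n$ for the operator noise, a rate $\delta_n$ for the additive noise, and an envelope $M_n$ for the norms.

E) The sequences $\{\epsilon_n\}$, $\{\delta_n\}$, and $\{M_n\}$ are tame, the first two are nonincreasing, and $3\le M_n=O(1+\epsilon_n/a_n)$.

For tame step sizes, such as $a_n=n^{-\alpha}$ with $0<\alpha\le1$, the restriction on the size of $M_n$ loses nothing. Indeed, $\|A_k\|\le\|A\|+\Delta_k/a_k$, so $\Delta_n=o(\epsilon_n)$ already implies $W_n=O(1+\epsilon_n/a_n)$. The choice $M_n=3+\epsilon_n/a_n$ then amounts to making no assumption on the norms. The choice $M_n=3$ is B2).

*Theorem 2:* Let $\dim\mathcal H=\infty$ and $b\ne0$, and fix $x_1$. Suppose A1), G), and E) hold. Then the following are equivalent.

a) $x_n-x^*=o(\rho_n)$ whenever B0) holds, $\{(A_n-A)/\epsilon_n\}$ and $\{e_n/\delta_n\}$ are small, and $W_n=O(M_n)$.

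b) $\epsilon_n\log M_n+\delta_n\sqrt{M_n}=O(\rho_n)$.

If a) is restricted to $e_n=0$, the equivalence holds with the second term of b) deleted.

For necessity, we build blocks whose operators average exactly to $A$ but act on the iterate like a different operator. They couple the iterate to many auxiliary planes, rotating at frequencies $1,2,3,\dots$. The feedback from frequency $j$ has order $1/j$, and these contributions add. We identify $\mathbb R^2$ with $\mathbb C$; all adjoints are real adjoints.

*Lemma 2:* Let $N\ge4$, $\dim\mathcal H\ge N+6$, and $x\in\mathcal H$. Let $F:\mathcal H\to\mathbb C$ be real-linear with $F^*F\le A$. Consider a block with at least $N+1$ indices and length $h\le\min(1,1/\|A\|)$. There are positive operators $A_k$ on this block, and a number $\kappa\asymp h\log N$, with the following properties.

1) $\sum a_kA_k=hA$ and $\sum a_k\|A_k\|\le ChN$.

2) With $e_k=0$, the block maps $x$ to
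$$x'=x-h(Ax-b)+hF^*\frac{i\kappa}{1+i\kappa}Fx+r,\qquad\|r\|\le Ch^2(\|x\|+\|b\|).$$

3) If moreover $b=0$ and $F^*Fx=Ax$, then $\|x'\|^2\ge(1-Ch/\kappa^2)\|x\|^2$.

4) If $F^*F\le(1-\eta)A$ with $0<\eta\le1/2$, then the product of the factors $I-a_kA_k$ has norm at most $1-\eta\lambda h$.

*Proof:* Put $m=\lfloor N/2\rfloor$, $\nu=\lambda/2$, and $\omega=\exp(2\pi i/N)$. Choose a subspace of dimension $2m$ orthogonal to $x$, to $b$, and to the ranges of $F^*$ and $A^{-1}F^*$. Let $P$ be the orthogonal projection onto it. An orthonormal basis of this subspace gives maps $Q_1,\dots,Q_m:\mathcal H\to\mathbb C$ with $Q_jQ_j^*=I$, $Q_jQ_l^*=0$ for $j\ne l$, and $\sum Q_j^*Q_j=P$. Define

$$V_k=\sqrt{h/N}\Big(F+\sqrt\nu\sum_{j=1}^m\omega^{jk}Q_j\Big),\qquad1\le k\le N.$$

By orthogonality of characters, $\sum V_k^*V_k=h(F^*F+\nu P)$. Put $T=h(A-F^*F-\nu P)$.

The positive operators $A^{-1/2}F^*FA^{-1/2}$ and $\nu A^{-1/2}PA^{-1/2}$ have orthogonal ranges, and norms at most $1$ and $1/2$. Hence $T\ge0$, and $T\ge\eta hA$ under the hypothesis of 4).

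Let $a_kA_k$ equal $V_k^*V_k$ at the first $N$ indices, $T$ at the next index, and zero afterwards. Since

$$V_kV_l^*=\frac hN\Big(FF^*+\nu\sum_{j=1}^m\omega^{j(k-l)}\Big),$$

we have $\|V_k\|^2\le Ch$, and 1) follows. Every factor $I-a_kA_k$ is a contraction, so 4) follows from the bound on $T$.

We use (3) for the first $N$ steps. For $z\in\mathbb C$, write $[z]=N^{-1/2}(z,\dots,z)$. Summing geometric series gives

$$\sqrt N\,(L[z])_k=\frac{h(k-1)}NFF^*z+\nu h\sum_{j=1}^m\frac{\omega^j-\omega^{jk}}{N(1-\omega^j)}\,z.$$

Since $N|1-\omega^j|\ge4j$, Parseval's identity shows that the terms containing $\omega^{jk}$ contribute a vector of norm at most $Ch|z|$ to $L[z]$. Also, $\omega^j/(1-\omega^j)=-\frac12+\frac i2\cot(\pi j/N)$. Therefore

$$\|L[z]-[i\kappa z]\|\le Ch|z|,\qquad\kappa:=\frac{\nu h}{2N}\sum_{j=1}^m\cot\frac{\pi j}N\asymp h\log N.$$

Now $Vx=[\sqrt h\,Fx]$ and $\|q\|\le Ch^{3/2}\|b\|$. Taking $z=\sqrt h\,Fx/(1+i\kappa)$, we obtain from (3) and Lemma 1-1) that

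$$\|\xi-[z]\|\le Ch\big(|z|+\sqrt h\,\|b\|\big). \tag{5}$$

Let $y$ be the iterate after $N$ steps. Then

$$x'=x+hb-V^*\xi-Ty,\qquad\|y-x\|\le Ch(\|x\|+\|b\|).$$

Since $V^*[z]=\sqrt h\,F^*z$ and $Tx=h(A-F^*F)x$, part 2) follows from (5).

In the situation of 3), $Tx=0$ and $y-x=-V^*\xi$. The first $N$ steps reduce the squared norm by at most $2\|\xi\|^2$. The next reduces it by at most

$$2\langle Ty,y\rangle=2\langle T(y-x),y-x\rangle\le2\|\xi\|^2.$$

By (5), $\|\xi\|^2\le C|z|^2\le Ch\|x\|^2/\kappa^2$. ■

We always apply Lemma 2 recursively, with $x$ the iterate reached at the start of the block. Suppose that $\{A_k\}$ is made up of blocks of positive operators with $\sum a_kA_k=hA$, and of stretches on which $A_k=A$. Only two partial blocks contribute to any sum defining $\Delta_n$, so

$$\Delta_n\le2\|A\|\max\{\text{lengths of the blocks that meet }J_n\}. \tag{6}$$

*Proof of Theorem 2:* That b) implies a) follows from (2) and Theorem 1.

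Assume a). In each step below, we suppose that some ratio tends to infinity along a subsequence of indices $n$. We thin the subsequence so that its terms are large and their times $t_n$ are at least four apart. We set $A_k=A$ and $e_k=0$ except where specified inside the selected windows $J_n$. By tameness and (2), the hypotheses of a) need only be checked on those windows.

*Step 1.* Suppose $\epsilon_n/\rho_n\to\infty$. At each selected index put $A_n=A+(\rho_n/a_n)I$. The hypotheses of a) hold, with $W_n$ bounded. But then

$$x_{n+1}-x^*=(I-a_nA)(x_n-x^*)-\rho_nx_n=-\rho_nx^*+o(\rho_n),$$

which contradicts a). If $\delta_n/\rho_n\to\infty$, the choice $e_n=(\rho_n/a_n)b$ gives a contradiction in the same way. Thus $\epsilon_n=O(\rho_n)$ and $\delta_n=O(\rho_n)$.

*Step 2.* Suppose $\epsilon_n\log M_n/\rho_n\to\infty$. By Step 1, $M_n\to\infty$, so E) gives $a_nM_n=O(\epsilon_n)=O(\rho_n)$. Put

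$$\theta=\rho_n/\log M_n,\qquad N=\lfloor\sqrt{M_n}\rfloor.$$

Then $\theta=o(\epsilon_n)$, $\theta=o(\rho_n)$, and $\theta/a_n\ge N+1$ for large $n$. Cut $J_n$ at level $\theta$. On each complete block apply Lemma 2 with

$$Fy=\sqrt\lambda\,(\langle y,v_1\rangle+i\langle y,v_2\rangle),$$

where $v_1=x^*/\|x^*\|$ and $v_2$ is a unit vector orthogonal to $v_1$. By Lemma 2-1) and (6), the hypotheses of a) hold. Lemma 2-2) gives

$$\langle x'-x,v_2\rangle\ge h\Big(\frac{\lambda\|x^*\|\kappa}{1+\kappa^2}-C\|x-x^*\|-Ch\Big). \tag{7}$$

Here $\kappa\asymp\rho_n$, while $h$ and $\|x-x^*\|$ are $o(\rho_n)$. The complete blocks have total length tending to one. Summing (7) shows that the iterate moves by at least $\rho_n/C$ across them, contradicting a).

The constructions concerning $\epsilon_n$ use no additive noise. This proves the last assertion of the theorem.

*Step 3.* Suppose $\Lambda=\delta_n\sqrt{M_n}/\rho_n\to\infty$. Again $M_n\to\infty$ and $a_nM_n=O(\epsilon_n)$. Put $N=\lceil M_n/\Lambda\rceil$, so that $N=o(M_n)$ and $\rho_n/\sqrt N=o(\delta_n)$. Fill $J_n$ as far as possible with blocks of $N+1$ steps. Their lengths $h$ are $o(\epsilon_n)$.

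Choose orthonormal vectors $v_1,\dots,v_N$. Let $P$ project onto their span, and let $v=N^{-1/2}\sum v_k$. Numbering the steps of each block $0,\dots,N$, set

$$a_0A_0=h(A-\lambda P),\qquad a_kA_k=\lambda h\langle\cdot,v_k\rangle v_k\quad(1\le k\le N).$$

Set $a_ke_k=u_{k+1}-u_k$, where $u_0=u_{N+1}=0$ and $u_k=\rho_nv_k/\sqrt N$ otherwise.

The hypotheses of a) hold both with this noise and with zero noise. The difference $y_k$ of the two iterate sequences is therefore $o(\rho_n)$ on the window. Within a block,

$$y_{k+1}-u_{k+1}=(I-a_kA_k)(y_k-u_k)-a_kA_ku_k.$$

By orthogonality of the $v_k$,

$$y_{N+1}=(I-\lambda hP)(I-a_0A_0)y_0-\lambda h\rho_nv=y_0-h\big(\lambda\rho_nv+o(\rho_n)\big).$$

Summing over the blocks gives a displacement of norm $(\lambda+o(1))\rho_n$, a contradiction. ■

*Remark:* With $\epsilon_n=1$, the first example in Step 1 satisfies B1) and B2), has no additive noise, and misses the rate $\rho_n$. Thus [1, Th. 2] needs a correction when $x^*\ne0$. In its proof, the term $(A-A_n)x^*$ should be divided by $\rho_n$. The sequence that must be small is then $\{(e_n-(A_n-A)x^*)/\rho_n\}$, in agreement with the formulation in [4].

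## IV. Examples

### A. Power Laws

Let $\dim\mathcal H=\infty$, $b\ne0$, $a_n=n^{-\alpha}$, and $\epsilon_n=\delta_n=n^{-\gamma}$, where $0<\gamma<\alpha<1$. Under B2), the error is $o(n^{-\gamma})$, as for matrices in [4].

With no assumption on the norms, $M_n$ has order $n^{\alpha-\gamma}$. Theorem 2 then shows that an error $o(n^{-\beta})$, $\beta>0$, is guaranteed if and only if

$$\beta\le(3\gamma-\alpha)/2.$$

In particular, no such rate is guaranteed unless $\gamma>\alpha/3$. If $e_n=0$, the best guaranteed rate among those satisfying G) is $o(n^{-\gamma}\log n)$.

### B. Exact Measurements

Suppose that every measured equation is satisfied by $x^*$, that is, $b+e_n=A_nx^*$. The error $y_n=x_n-x^*$ then obeys $y_{n+1}=(I-a_nA_n)y_n$. Under B1) and B2), the condition $\sum a_n=\infty$ gives convergence. Without B2), it must be strengthened by the factor $\log^2n$ familiar from the Rademacher–Menshov theorem. Put

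$$\ell_n=\log(3+1/a_n),\qquad\sigma_n=\sum_{k<n}a_k/\ell_k^2.$$

*Proposition 1:* Let $\dim\mathcal H=\infty$ and $x_1\ne x^*$. Suppose A1) holds and the measurements are exact.

1) We have $x_n\to x^*$ for all $\{A_n\}$ satisfying B0) and B1) if and only if $\sum_{n\ge2}a_n/\log^2n=\infty$.

2) Let $\rho_n$ be any positive sequence tending to zero. We have $x_n-x^*=o(\rho_n)$ for all such $\{A_n\}$ if and only if $\log(1/\rho_n)=O(\sigma_n)$.

*Proof:* We first show that the series in 1) converges if and only if $\{\sigma_n\}$ is bounded. If the series converges, monotonicity of its terms gives $a_n=O(\log^2n/n)$, so $\ell_n\ge\frac12\log n$ eventually. Conversely, the terms with $a_n\le n^{-2}$ are summable, and the others have $\ell_n\le3\log n$.

For sufficiency, fix a small $\theta>0$. Starting from a late index, cut at level $\theta$, with blocks beginning at $n_0<n_1<\cdots$. Block $j$ has length at most $2\theta$ and contains at most $1/a_{n_{j+1}}$ indices. By B1), its sum $S_j$ satisfies $(\lambda\theta/2)I\le S_j\le4\|A\|\theta I$.

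If we start late enough that $\theta\ell_{n_0}\ge1$, Lemma 1-1) gives $\|I+L\|\le C\theta\ell_{n_{j+1}}$. By (3) and Lemma 1-4),

$$\|y_{n_{j+1}}\|^2\le\Big(1-\frac1{C\theta\ell_{n_{j+1}}^2}\Big)\|y_{n_j}\|^2.$$

We have $\sigma_{n_{j+2}}-\sigma_{n_{j+1}}\le2\theta/\ell_{n_{j+1}}^2$, and $\|y_n\|$ is eventually nonincreasing. Hence

$$\|y_n\|=O\big(\exp(-\sigma_n/(C\theta^2))\big).$$

Since $\theta$ is arbitrarily small and $C$ does not depend on it, both sufficiency statements follow.

For necessity, define a *run* at level $\theta$ from an index $m$ with $y_m\ne0$ as follows. Cut at level $\theta$, starting at $n_0=m$. On each block apply Lemma 2 to the error recursion, for which $b=0$. Take $N$ one less than the number of steps, and

$$F=\langle Ay,\cdot\rangle/\langle Ay,y\rangle^{1/2},$$

where $y$ is the current error. Then $F^*F\le A$ and $F^*Fy=Ay$.

If $m$ is large, depending on $\theta$, then $\log N\ge\ell_{n_j}/2$ in block $j$. By Lemma 2-3), this block multiplies the norm of the error by at least $\exp(-C/(\theta\ell_{n_j}^2))$. For $j\ge1$ we have $\sigma_{n_j}-\sigma_{n_{j-1}}\ge\theta/\ell_{n_j}^2$. Throughout the run, therefore,

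$$\|y_n\|\ge\|y_m\|\exp\big(-C\theta^{-2}(\ell_m^{-2}+\sigma_n-\sigma_m)\big). \tag{8}$$

Concatenate runs at small levels $\theta_r\downarrow0$, with $A_n=0$ before the first. Each run can be prolonged by whole blocks, so the next can start as late as we wish. By (6), B1) holds.

If $\{\sigma_n\}$ is bounded, start run $r$ so late that the exponent in (8) is always at least $-2^{-r}$. Then $\inf\|y_n\|>0$. If $\log(1/\rho_n)\ne O(\sigma_n)$, then by (8) each run can be continued until it reaches an index with $\|y_n\|\ge\rho_n$. Thus $y_n\ne o(\rho_n)$. ■

For example, if $a_n=(\log n)^\beta/n$ for large $n$, convergence is guaranteed exactly when $\beta\ge1$. A polynomial rate is guaranteed exactly when $\beta\ge2$.

### C. Wrong Limits

When $b$ is known and only the operator is estimated, no step size satisfying A1) guarantees the correct limit.

*Proposition 2:* Let $\dim\mathcal H=\infty$, $b\ne0$, and $e_n=0$, and suppose A1) holds. If B0) and B1) hold and $x_n\to z$, then

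$$\langle b,z-x^*\rangle\ge0. \tag{9}$$

Conversely, for every $z$ satisfying (9), there is a sequence $\{A_n\}$ satisfying B0) and B1) for which $x_n\to z$ from every initial point.

*Proof:* Suppose $x_n\to z$. Write $B_k=a_kA_k$, and take all sums over $J_n$. By B1), $\sum B_k\to A$ and $\max\|B_k\|\to0$. Summing (1) gives $\sum B_kx_k\to b$.

Put $U_n=\sum\langle B_kx_k,x_k\rangle$. Telescoping $\|x_k\|^2$ gives

$$2U_n=2\langle b,z\rangle+\sum\|a_kb-B_kx_k\|^2+o(1).$$

The last sum is at most $2a_n\|b\|^2+2U_n\max\|B_k\|$. Hence $U_n\to\langle b,z\rangle$, and

$$0\le\sum\langle B_k(x_k-x^*),x_k-x^*\rangle\to\langle b,z\rangle-2\langle b,x^*\rangle+\langle Ax^*,x^*\rangle.$$

This is (9).

Conversely, assume (9). For $r\ge1$, put $z_r=z+x^*/r$ and $g_r=Az_r-b$. Then

$$\langle g_r,z_r\rangle=\langle A^{-1}g_r,g_r\rangle+\langle b,z_r-x^*\rangle>\langle A^{-1}g_r,g_r\rangle.$$

The functional $F_r=\langle g_r,\cdot\rangle/\langle g_r,z_r\rangle^{1/2}$ therefore satisfies

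$$F_r^*F_r\le(1-\eta_r)A,\qquad(A-F_r^*F_r)z_r=b$$

for some $0<\eta_r\le1/2$.

Set $A_n=0$ up to a late index. From there on, form blocks, cutting the block that starts at $n$ at level $\ell_n^{-1/2}$. Apply Lemma 2 along the trajectory from $x_1=0$, with $N$ one less than the number of steps. Since $\log N\ge\ell_n/2$, we have $h\to0$ and $\kappa\to\infty$. By (6), B1) holds.

Group the blocks into stages, using $F=F_r$ in stage $r$. Lemma 2-2) gives

$$\|x'-z_r\|\le(1-\lambda\eta_rh)\|x-z_r\|+o(h)(1+\|x-z_r\|),$$

where $o(h)$ is uniform in $r$. If stage $r$ starts late enough, then throughout it

$$\|x'-z_r\|-1/r\le(1-\lambda\eta_rh/2)\big(\|x-z_r\|-1/r\big).$$

Continue stage $r$ until three conditions hold: $\|x-z_r\|\le2/r$; the product of the factors $I-a_kA_k$ over the stage has norm at most $1/2$; and it is late enough to start stage $r+1$. The second condition can be met by Lemma 2-4).

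At all block ends in stage $r+1$, we then have $\|x-z\|=O(1/r)$. Inside a block the iterate moves by $O(h)$, by Lemma 1-3). Thus $x_n\to z$. The distance between two trajectories never increases and is at least halved in each stage, so every trajectory has the same limit. ■

### D. Finite Dimensions and the LMS Algorithm

In $\mathbb R^d$, taking traces gives $W_n\le3+d(\|A\|+\Delta_n)$. The factors in Theorem 1 now describe the dependence on dimension.

*Proposition 3:* Let $\mathcal H=\mathbb R^d$ with $d\ge10$, $b\ne0$, and $e_n=0$. Suppose A1) and G) hold and $a_n=o(\rho_n)$. Consider all $\{A_n\}$ satisfying B0) and $\limsup\Delta_n/\rho_n\le1$. The supremum of

$$Y=\limsup\|x_n-x^*\|/\rho_n$$

over these sequences lies between $K^{-1}\log d-K$ and $K\log d$.

*Proof:* The upper bound follows from Theorem 1. For the lower bound, start from a late index and cut the block beginning at $n$ at level $\rho_n/(8\|A\|)$. Apply Lemma 2 on every block, with $N=d-6$ and the map $F$ of Step 2. The blocks have enough indices because $a_n=o(\rho_n)$. By (6) and G), $\limsup\Delta_n/\rho_n\le1$.

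For blocks inside $J_n$, we have $h\asymp\rho_n$ and $\kappa\asymp\rho_n\log d\to0$. Sum (7) over these blocks, divide by $\rho_n$, and let $n\to\infty$. This gives $2Y\ge C^{-1}\log d-CY-C$. ■

In the least-mean-squares (LMS) algorithm, the additive noise lies in the direction of the regressor. This removes the square-root factor.

*Proposition 4:* In $\mathbb R^d$, $d\ge2$, let $A_n=\phi_n\phi_n^{\mathsf T}$ and $b+e_n=\psi_n\phi_n$, where $\phi_n\in\mathbb R^d$ and $\psi_n\in\mathbb R$. Suppose A1) and G) hold, and $\sum_{k\in J_n}a_k\psi_k^2\le\Gamma^2$ for large $n$. Then

$$\limsup\frac{\|x_n-x^*\|}{\rho_n}\le K(1+\Gamma)\limsup\frac{\Delta_n\log d+D_n(e)}{\rho_n}.$$

*Proof:* In the proof of Theorem 1, take $V_k=\sqrt{a_k}\,\phi_k^{\mathsf T}$. Then $g_k=V_k^*\zeta_k$ with $\zeta_k=\sqrt{a_k}\,\psi_k$, so $q=L\zeta$ on each block. By the first bound in (4) and the Cauchy–Schwarz inequality, the sum over blocks of $2\sqrt{s_j}\,\|q\|$ is at most

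$$C\theta\,\Gamma\Big(\sum_jh_j\log^2(3+\tau_j/h_j)\Big)^{1/2}\le C\Gamma\Delta_n\log W_n.$$

The last inequality uses the concavity of $u\mapsto\log^2(3+u)$. The rest of that proof applies with $R_n=(1+\Gamma)\Delta_n\log W_n+D_n(e)$, and the trace bound gives the result. ■

## V. Final Remarks

For positive operators and nonincreasing steps, we have found the worst-case cost of relaxing B2): a logarithm of the average norm for operator noise, and a square root for additive noise.

Theorem 1 and Proposition 4 apply to each individual sequence. The equivalences in Theorem 2 and Proposition 1 concern guarantees over classes of sequences, and a particular sequence may converge faster. The lower bound in Proposition 3 uses general positive matrices, and we have not proved it for data of LMS form.

Our examples are also nonstationary. We do not know whether a stationary ergodic sequence of positive operators satisfying B1), with $E\|A_1\|=\infty$, can lead (1) to a wrong limit when $a_n=1/n$ and $e_n=0$.
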